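\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{The Latency--Overhead Tradeoff of Device Scheduling for Exact Over-the-Air Aggregation on Independent On--Off Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (FL) promises an upload time that does not grow with the number $N$ of devices. Devices in deep fades are left out, however, which makes the aggregate inexact. Opportunistic scheduling can restore exactness, and we determine what this costs over all codes and schedulers. We assume that links are on or off independently over devices and slots, with probabilities bounded away from zero and one, and are observed causally. For long modulo sums on a noiseless adder channel with on-probability $p$, the optimal latency with $b\ge2$ control bits per slot is $(1+o(1))\log(N/b)/\log\frac1{1-p}$ slots per packet as $N/b\to\infty$. This holds for every packet size, and we also give the formula for unequal probabilities. For a fixed packet alphabet, $K\ge2$ packets and error probability $1/4$, the optimal latency is $\Theta(\log(2+N/\min\{b,\log K\}))$, even with feedback of the channel outputs. Finally, we consider long one-bit gradients on the Gaussian channel at fixed average power and fixed mean square error, with $N^{o(1)}$ control bits per slot and no output feedback. The optimal latency there is asymptotically half that of plain retransmission.
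\end{abstract}

\section{Introduction}

In each round of federated learning (FL), a server needs the sum of the gradients held by many devices. Over-the-air computation (AirComp) lets the channel form this sum \cite{ng07}. One transmission then serves the whole network, so the latency appears to be independent of the network size \cite{zhu}.

Fading complicates this picture. A device in a deep fade cannot align its signal with the others, so it is either silenced \cite{zhu} or received with the wrong weight \cite{liu}. Sun \textit{et al.} \cite{sun} schedule devices at random and reweight their gradients. Their convergence bounds contain two penalties: a communication distortion due to noise, and a global update variance due to the missing devices. They treat the upload time as a constant and do not count the cost of announcing the schedule. This leaves a basic question: how much time and how much scheduling does it take to remove the second penalty?

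Two remedies are known. Tang \textit{et al.} \cite{tang} reserve several slots and let each device transmit in its first good one. This needs no central scheduler, but reaching every device takes on the order of $\log N$ slots. Jeon and Jung \cite{jeon} split the sum into partial sums and compute each when its devices have strong channels. Their rate does not vanish as $N$ grows, and Wu \textit{et al.} \cite{wu} extended it to wide-band channels. These rates are long-term averages under network-wide coordination. On the converse side, Khisti \textit{et al.} \cite{khisti} improved on the cut-set bound for a two-user erasure channel. To our knowledge, no published converse quantifies the control overhead that a large network needs.

We answer the question for independent on--off channels, allowing arbitrary nonlinear codes. Our contributions are the following.
\begin{itemize}
\item For long modulo sums and $b$ control bits per slot, the optimal latency equals, to first order, the number of retransmissions after which $b$ devices are still waiting. This holds for every packet size and for unequal devices.
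\item For a fixed packet alphabet, we determine the order of the latency jointly in $N$, $b$ and the number $K$ of packets, with output feedback allowed. A bounded latency is possible exactly when $b=\Omega(N)$ and $K=e^{\Omega(N)}$.
\item For long one-bit gradients on the Gaussian channel at fixed average power and distortion, we give a scheme that halves the latency of retransmission. It is asymptotically optimal among schemes with $N^{o(1)}$ control bits per slot and no output feedback.
\end{itemize}

The converses work with entropies of sums, as in additive combinatorics \cite{tao}. The second also uses the pinning technique \cite{montanari,rt}, strong data processing inequalities \cite{raginsky} and an information-bottleneck variable \cite{tishby}. Section \ref{sec:model} gives the model. Sections \ref{sec:digital} and \ref{sec:analog} treat the digital and analog channels, and Section \ref{sec:end} concludes.

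\emph{Notations:} Logarithms are natural unless marked otherwise, and $h_2$ is the binary entropy function. For a set $\cA$ of devices, $g_\cA=(g_i)_{i\in\cA}$, and similarly for other variables. Superscripts $<t$ and $\le t$ select slots. The constant $C$ may change from line to line.

\section{System Model}\label{sec:model}

\subsection{Device Availability}

A server communicates with $N$ devices over $T$ slots. We write $B_{i,t}=1$ if the link of device $i$ is usable in slot $t$, for example because its gain exceeds a truncation threshold, and $B_{i,t}=0$ otherwise. At the start of slot $t$, device $i$ learns $B_{i,t}$ and the server learns $B_t=(B_{i,t})_i$.

\begin{assumption}\label{as}
(Independent on--off links) The $B_{i,t}$ are independent of each other and of the gradients. For some $\alpha\in(0,1/2]$, we have $\Pr(B_{i,t}=1)=p_i\in[\alpha,1-\alpha]$.
\end{assumption}

Let $\delta_i=1-p_i$, and define
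\begin{equation}
\nu(r)=\sum_{i=1}^N\delta_i^r,\qquad \ell(x)=\min\{r\in\mathbb{Z}_{\ge0}:\nu(r)\le x\}.
\end{equation}
Thus $\nu(r)$ is the expected number of devices that miss $r$ given slots. Note that $\nu(r+1)\le(1-\alpha)\nu(r)$ and $1+\ell(x)=\Theta(\log(2+N/x))$.

\subsection{Digital Aggregation with a Rate-Limited Scheduler}

A packet is an element of a finite abelian group $\G$, such as $\mathbb{Z}_q^n$, and $Q=\log|\G|\ge\log2$. Device $i$ holds a quantized gradient $g_i\in\G^K$. The channel adds packets in $\G$, which is the usual abstraction of lattice-coded AirComp \cite{ng11}. Slot $t$ has three steps.
\begin{enumerate}
\item \textbf{Scheduling}: The server broadcasts a $b$-bit message $W_t$, which is any function of $B^{\le t}$ and the past outputs $y^{<t}$.
\item \textbf{Encoding}: Device $i$ chooses $x_{i,t}\in\G$ as any function of $(g_i,B_i^{\le t},W^{\le t})$.
\item \textbf{Superposition}: The server receives $y_t=\sum_iB_{i,t}x_{i,t}$.
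\end{enumerate}
The server finally estimates $\sum_ig_i$ from $(y,B)$. The case $b=\infty$ gives the devices all current and past link states and all past outputs.

The error probability $\epsilon$ is measured for independent uniform $g_i$, so our converses also cover worst-case inputs. Schemes may be randomized. In the converses we fix the best value of their randomness. Let $T^*(K,b)$ be the least $T$ that allows $\epsilon\le1/4$. Let $L^*(b)$ be the infimum of $\liminf T/K$ over sequences of schemes with $K\to\infty$ and $\epsilon\to0$.

For a set $\cA$ of devices, define
\begin{equation}
M_\cA=\sum_{i\in\cA}g_i,\qquad Y_{\cA,t}=\sum_{i\in\cA}B_{i,t}x_{i,t},\qquad S_\cA^t=(M_\cA,Y_{\cA,1},\dots,Y_{\cA,t},0,\dots,0)\in\G^{K+T}.
\end{equation}
The next lemma shows that a scheme for the whole network also serves every subnetwork.

\begin{lemma}\label{lem:sub}
For every deterministic scheme and every $\cA$, we have $H(M_\cA\mid Y_\cA,W,B_\cA)\le\log2+\epsilon KQ$.
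\end{lemma}
\begin{proof}
Fix $B$, $g_{\cA^c}$ and a value $(w,y_\cA)$ of $(W,Y_\cA)$ that can occur with them. By induction on $t$, an input $g_\cA$ leads to this value exactly when the encoders of $\cA$, given $w$ and $B_\cA$, produce $y_\cA$. Hence $g_\cA$ is independent of $(B,g_{\cA^c})$ given $(Y_\cA,W,B_\cA)$. Adding $(B,g_{\cA^c})$ to the conditioning determines $M_{\cA^c}$ and the server's estimate. Fano's inequality completes the proof.
\end{proof}

\subsection{Analog Aggregation}

In the analog model, $g_i\in\{-1,1\}^D$, all $p_i$ equal $p$, and a slot has $n$ real channel uses:
\begin{equation}
y_t=\sum_iB_{i,t}x_{i,t}+z_t\in\mathbb{R}^n .
\end{equation}
The noise entries are independent standard Gaussians. Each device obeys $\sum_t\E\|x_{i,t}\|^2\le nTP$. The protocol is as above, except that $W_t$ does not depend on the outputs. The latency is $nT/D$. The distortion $\Delta$ is the mean square error (MSE) per entry in estimating $\sum_ig_i$, for independent uniform inputs.

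\section{The Latency--Overhead Tradeoff}\label{sec:digital}

\subsection{Scheme Description}

Algorithm \ref{alg} handles a frame of $K_0\ge2$ packets. Whenever a slot is assigned to a packet, every available device that has not yet sent that packet sends it. The server adds up the outputs of the slots assigned to each packet. We call the devices that have not yet sent a packet its \emph{stragglers}.

Phase 1 is retransmission as in \cite{tang}. Phase 2 matches packets to channel states, an idea from \cite{jeon,ergodic}. It uses probabilistic scheduling so that the scheduled set has the same law as a straggler set. The control message is a packet index, ``idle'' or ``new frame'', so $b$ bits suffice when $K_0\le2^b-2$.

\begin{algorithm}[t]
\caption{Retransmission Followed by Straggler Matching}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Phase 1:} Assign $r$ slots to each packet, in a fixed order.
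\STATE \textbf{Phase 2:} In each of $K_0$ slots, select each available device $i$ independently with probability $\delta_i^r/p_i$. If the selected set is the straggler set of an unfinished packet, announce one such packet. Otherwise stay idle.
\STATE \textbf{Phase 3:} Announce each unfinished packet repeatedly until it has no stragglers.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ach}
Under Assumption \ref{as} and for a suitable $r$, Algorithm \ref{alg} computes the sum exactly for every input. Its expected number of slots per packet is at most $\ell(\log K_0)+C\log(2+\ell(\log K_0))$, where $C$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:ach}.
\end{proof}

\subsection{Optimality Analysis}

Our main result is that no code and no scheduler improves the leading term.

\begin{theorem}\label{thm:b}
Under Assumption \ref{as}, for every $\G$ and every integer $b\ge2$, each scheme satisfies
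\begin{equation}\label{eq:conv}
\frac TK\ge\Big(1-\epsilon-\frac1K\Big)\ell(b)-C\log(2+\ell(b)).
\end{equation}
Moreover,
\begin{equation}\label{eq:main}
|L^*(b)-\ell(b)|\le C\log(2+\ell(b)).
\end{equation}
The constant $C$ depends only on $\alpha$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:b}.
\end{proof}

The proof tracks the entropy that random subnetworks have yet to deliver, at about $\ell(b)$ different sizes. Each subnetwork must deliver $K$ packets. The silent members of a subnetwork form a random subnetwork of the next smaller size. As a result, the progress made in one slot, summed over all sizes, telescopes to about one packet.

\begin{remark}
The proof of \eqref{eq:conv} never uses that $W_t$ depends causally on $B$. The bound therefore holds even if the server knows all future link states.
\end{remark}

Algorithm \ref{alg} can use at most about $\log K$ control bits per slot. The next theorem shows that further bits, including full output feedback, do not change the order of the latency.

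\begin{theorem}\label{thm:K}
Under Assumption \ref{as}, for all $K\ge2$ and $b\in\{2,3,\dots,\infty\}$,
\begin{equation}
\frac{T^*(K,b)}K=\Theta\!\left(\log\Big(2+\frac N{\min\{b,\log K\}}\Big)\right),
\end{equation}
where the implied constants depend only on $\alpha$ and $|\G|$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:K}.
\end{proof}

The two theorems give the following corollary directly.

\begin{corollary}
If all $p_i$ equal a fixed $p\in(0,1)$, $b\ge2$ and $N/b\to\infty$, then, uniformly in $\G$,
\begin{equation}
L^*(b)=(1+o(1))\frac{\log(N/b)}{\log\frac1{1-p}} .
\end{equation}
For fixed $\alpha$ and $\G$, the ratio $T^*(K,b)/K$ stays bounded as $N\to\infty$ if and only if $b=\Omega(N)$ and $K=e^{\Omega(N)}$.
\end{corollary}

For example, halving the latency of plain retransmission on this channel requires $N^{1/2-o(1)}$ control bits per slot.

\section{Analog Aggregation over the Gaussian Channel}\label{sec:analog}

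On the Gaussian channel, the same halving needs no control link. Late retransmissions are rare, so they can use large amplitudes and share slots with early ones. The server separates the two layers by modulo decoding with side information, as in \cite{kz}. Let $\delta=1-p$ and $\lambda=\log(1/\delta)$.

\subsection{Two-Layer Retransmission}\label{sec:two}

Put $L=\log N$ and $j_0=\lceil2\lambda^{-1}\log L\rceil$. Let $J_1$ be the least odd integer with $N\delta^{J_1}\le L^{-6}$. Split each gradient into packets of $n$ entries. Group the slots into frames, and number the slots of a frame $u=0,\dots,(J_1-1)/2$.

Packet $k$ has stages $j=0,\dots,J_1-j_0$. Stage $j$ occupies slot $\min\{j,J_1-j\}$ of frame $k+j$. A device sends the packet in the first stage in which it is available, multiplied by the amplitude
\begin{equation}
a_j=\begin{cases}L^{1/4},&j<j_0,\\ L,&j_0\le j<J_1/2,\\ Lq_{J_1-j},&j>J_1/2,\end{cases}
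\qquad\text{where } q_u=\big\lceil7L\sqrt{N\delta^u}\big\rceil .
\end{equation}
A device with two packets for one slot adds the two signals.

For one entry, let $Z_j$ be the sum of the inputs sent in stage $j$. A slot $u<j_0$ carries one stage, and its output divided by $L^{1/4}$ is the estimate $\hat Z_u$. A slot $u\ge j_0$ carries $L(Z_u+q_uZ'_{J_1-u})$ plus noise, where $Z'$ belongs to an earlier packet. The server divides this output by $L$ and rounds it. It takes $\hat Z_u$ to be the integer nearest to $\delta^u\hat Z_0$ with the observed residue modulo $q_u$, and then solves for $Z'_{J_1-u}$. Its final estimate is $\sum_j\hat Z_j$, clipped to $[-N,N]$.

\subsection{Optimality Analysis}

\begin{theorem}\label{thm:g}
In the analog model under Assumption \ref{as}, fix $p\in(0,1)$ and $P>0$, and let $N\to\infty$.
\begin{enumerate}
\item If $D\ge n\log^2N$, two-layer retransmission meets the power constraint for large $N$, has MSE $o(1)$ for every input, and has latency $(1+o(1))\log N/(2\lambda)$.
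\item Fix $\gamma\in(0,1]$. If $b\ge1$ and $b(1+\Delta)\le N^{1-\gamma+o(1)}$, every scheme has latency at least $(\gamma^2-o(1))\log N/(2\lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:g}.
\end{proof}

\begin{remark}
For fixed $\Delta>0$ and $b=N^{o(1)}$, the two parts match. Plain retransmission needs $(1+o(1))\log N/\lambda$ channel uses per entry, so the optimal coding gain is a factor of two at every fixed power. Part 2 also applies to coarse aggregation. With $N^{o(1)}$ control bits, reducing the MSE from its trivial value $N$ to $N^{1-\gamma}$ already takes $\Omega(\log N)$ channel uses per entry.
\end{remark}

\section{Conclusions and Future Works}\label{sec:end}

On independent on--off channels, the latency of exact over-the-air aggregation grows with the network size unless the control overhead is linear in $N$. We found the leading term of this tradeoff for modulo sums, its order for finite gradients over a fixed alphabet, and the optimal coding gain for one-bit gradients on the Gaussian channel.

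Several questions remain. The constants in Theorem \ref{thm:K} depend on the packet alphabet, and we do not know whether they must. Theorem \ref{thm:g} does not determine the constant for $\gamma<1$ or for unquantized gradients, and it excludes output feedback. Finally, our bounds concern one aggregation. They do not limit learning algorithms that tolerate missing devices over many rounds.

\appendices

\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}

Let $C_0=C_0(\alpha)$ be large. Choose the least $r$ with $(1-\alpha)^r\le\alpha$ and $C_0r\nu(r)\le\log K_0$. Then $\delta_i^r\le p_i$, so Phase 2 is well defined. Since $\nu$ decays geometrically, $r\le\ell(\log K_0)+C\log(2+\ell(\log K_0))$. It remains to show that Phase 3 takes at most $CK_0$ slots on average.

The straggler sets $\cR_1,\dots,\cR_{K_0}$ after Phase 1 and the $K_0$ selected sets are all independent. They share the law $\mu$ that includes each $i$ independently with probability $\delta_i^r$. The number of unfinished packets with straggler set $\cR$ is therefore at most the positive part of the difference of two independent $\mathrm{Bin}(K_0,\mu(\cR))$ variables. Its mean is at most $\min\{K_0\mu(\cR),\sqrt{K_0\mu(\cR)}\}$.

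At most $K_0^{1/2}$ sets have $\mu(\cR)\ge K_0^{-1/2}$. By the Cauchy--Schwarz inequality, they contribute at most $K_0^{3/4}$. For the other sets, note that $-\log\mu(\cR_1)$ is a sum of independent terms. Its mean is at most $Cr\nu(r)\le\frac14\log K_0$, and its variance is at most $Cr^2\nu(r)$. By Chebyshev's inequality, the expected fraction $f$ of unfinished packets satisfies
\begin{equation}
f\le K_0^{-1/4}+\frac{Cr^2\nu(r)}{\log^2K_0},\qquad\text{and hence}\qquad f\nu(r)\le C .
\end{equation}
Finishing packet $k$ takes the maximum of $|\cR_k|$ geometric times, each with second moment at most $2/\alpha^2$. This maximum has mean at most $\sqrt{2|\cR_k|}/\alpha$. By Cauchy--Schwarz again, Phase 3 takes at most $K_0\sqrt{2f\nu(r)}/\alpha\le CK_0$ slots on average. \qed

\section{Proof of Theorem \ref{thm:b}}\label{app:b}

For the upper bound in \eqref{eq:main}, use frames of $K_0=2^b-2$ packets, so that $\log K_0\ge b/3$. Then apply Lemma \ref{lem:ach}, the bound $\ell(b/3)\le\ell(b)+C$ and the law of large numbers. The lower bound follows from \eqref{eq:conv}, which we now prove.

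We use a standard fact. If $U_1,\dots,U_N$ are independent and an independent random set $\cA$ contains each index with probability at most $\theta$, then for every $Z$,
\begin{equation}\label{eq:super}
\E_\cA I(U_\cA;Z)\le\theta I(U_1,\dots,U_N;Z).
\end{equation}
Indeed, independence gives $I(U_\cA;Z)\le\sum_{i\in\cA}I(U_i;Z\mid U_1,\dots,U_{i-1})$.

\emph{1) The potential.} We may assume $J=\ell(b)\ge1$. Put $\eta=1/(bJ^8)$. Independently place each device in a set $\cP$ with probability $\eta$, in a set $\cR$ with probability $\frac12-\eta$, and otherwise in neither. Let $\cA_j$ contain each $i\in\cP$ independently with probability $\delta_i^j$. Entropies are computed for fixed sets, and $\E$ averages over the sets. For $\cA\subseteq\cP$, define
\begin{equation}
V^t=S_\cR^T+S_\cP^t,\qquad \sF_t=(W,B_\cR,B_\cP^{\le t}),\qquad G_t(\cA)=H(V^t\mid\sF_t,g_{\cP\setminus\cA}).
\end{equation}
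Let $\iota=I(g_\cP,B_\cP;W\mid g_\cR,B_\cR)$ and $\iota'=I(g_\cP;V^T,W\mid B_{\cP\cup\cR})$. Applying \eqref{eq:super} given $\cR$, and then given $\cP\cup\cR$, we get
\begin{equation}\label{eq:iota}
\E\iota\le2\eta bT\log2,\qquad \E\iota'\le2\eta(K+2bT)Q .
\end{equation}

\emph{2) One slot.} Let $\Xi_t=(\sF_{t-1},g_{\cP\cup\cR})$ and $\iota_t=I(B_{\cP,t};\Xi_t)$. Then $\Xi_t$ determines $V^{t-1}$, and $\sum_t\iota_t\le\iota$ by the chain rule. The vectors $V^{t-1}$ and $V^t$ differ only in the coordinate of slot $t$, where they equal $Y_{\cR,t}$ and $Y_{\cR,t}+Y_{\cP,t}$. Let $V^\circ$ denote the other coordinates, and put
\begin{equation}
c_t(\cA)=H(Y_{\cR,t}\mid V^\circ,\sF_{t-1},g_{\cP\setminus\cA})\in[0,Q].
\end{equation}
Revealing $B_{\cP,t}$ lowers the conditional entropy of $V^\circ$ by at most $\iota_t$. Therefore
\begin{equation}\label{eq:step}
G_{t-1}(\cA)-G_t(\cA)\le\iota_t+c_t(\cA)-H(Y_{\cR,t}+Y_{\cP,t}\mid V^\circ,\sF_t,g_{\cP\setminus\cA}).
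\end{equation}
For a value $s$ of $B_{\cP,t}$, let $\cA^s=\{i\in\cA:s_i=0\}$. Let $\tau$ be the total variation distance between the law of $\Xi_t$ and its law given $B_{\cP,t}=s$. Then
\begin{align}
&H(Y_{\cR,t}+Y_{\cP,t}\mid V^\circ,\sF_{t-1},g_{\cP\setminus\cA},B_{\cP,t}=s)\nonumber\\
&\quad\overset{\text{(a)}}\ge H(Y_{\cR,t}\mid V^\circ,\sF_{t-1},g_{\cP\setminus\cA^s},B_{\cP,t}=s)
\overset{\text{(b)}}\ge c_t(\cA^s)-h_2(\tau)-\tau Q. \label{eq:thin}
\end{align}
In (a) we reveal more gradients, which determine $Y_{\cP,t}$ because $\cA^s$ is silent. Step (b) is the usual coupling bound. Couple the two laws of $\Xi_t$ so that they differ with probability $\tau$. Conditioning on whether they differ lowers an entropy by an amount in $[0,h_2(\tau)]$. The two entropies coincide on agreement and differ by at most $Q$ otherwise.

Averaged over $s$, the set $(\cA_j)^s$ has the law of $\cA_{j+1}$. Hence the terms $c_t$ telescope over $j$ to at most $Q$. By Pinsker's inequality and \eqref{eq:iota}, the average $\bar\tau$ of $\tau$ over $s$, $t$ and the sets is at most $\sqrt{\eta b}$. Also $h_2(\tau)+\tau Q\le3Q\sqrt\tau$. Summing \eqref{eq:step} over $j$ and $t$ gives
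\begin{equation}\label{eq:up}
\sum_{j=0}^{J-1}\E[G_0(\cA_j)-G_T(\cA_j)]\le TQ+J\big(\E\iota+3TQ(\eta b)^{1/4}\big).
\end{equation}

\emph{3) The endpoints.} Let $H_0=H(Y_\cR\mid W,B_\cR,g_\cP)$. Since $V^0=(M_\cR+M_\cP,Y_\cR)$,
\begin{equation}
G_0(\cA)\ge H_0+H(M_\cA\mid W,g_\cR,B_\cR,g_{\cP\setminus\cA})\ge H_0+KQ\,\mathbf1\{\cA\ne\emptyset\}-\iota .
\end{equation}
Revealing $g_\cA$ lowers $G_T(\cA)$ by at most $\iota'$. With Lemma \ref{lem:sub}, this gives
\begin{equation}
G_T(\cA)\le\iota'+H(M_\cR,Y_\cR\mid W,B_\cR,g_\cP)\le\iota'+H_0+\log2+\epsilon KQ .
\end{equation}

\emph{4) Conclusion.} Substitute these bounds and \eqref{eq:iota} into \eqref{eq:up}, and divide by $Q$:
\begin{equation}
K\Big(\sum_{j<J}\Pr(\cA_j\ne\emptyset)-\epsilon J-1\Big)-J\le T\big(1+8J\eta b+3J(\eta b)^{1/4}\big)\le T\Big(1+\frac{11}J\Big).
\end{equation}
Since $\nu(J-1)>b$, we have $\Pr(\cA_j=\emptyset)\le e^{-\eta\nu(j)}\le\exp(-J^{-8}(1-\alpha)^{j+1-J})$. These probabilities sum to at most $C\log(2+J)$, and \eqref{eq:conv} follows. \qed

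\section{Proof of Theorem \ref{thm:K}}\label{app:K}

The upper bound follows from Lemma \ref{lem:ach} with $K_0=\min\{K,2^b-2\}$ and Markov's inequality. For the lower bound, note that $\log2+\epsilon KQ\le\frac34KQ$. Fano's inequality thus gives $T\ge K/4$. Together with \eqref{eq:conv}, this yields $T=\Omega(K\log(2+N/b))$. It remains to prove $T=\Omega(K\log(2+N/\log K))$ for $b=\infty$. In this appendix, $C$ depends on $\alpha$ and $|\G|$.

\subsection{Two Lemmas}

The encoders now choose their signals after seeing who is silent. We therefore need a bound that holds for all signals at once.

\begin{lemma}\label{lem:sample}
Let $\Lambda$, $U$ and the members of a finite family $\{Z_a\}$ be finite-valued random variables. Let $a$ be an independent random index. Suppose that
\begin{equation}\label{eq:sdpi}
\E_aI(F;Z_a\mid\Lambda)\le\tfrac1{32}I(F;U\mid\Lambda)
\end{equation}
for every $F$ generated from $(\Lambda,U)$ with fresh randomness. Let $a_1,\dots,a_{32m}$ be independent copies of $a$. There is a function $\xi\ge0$ of these indices with $\E\xi\le12\cdot2^{-m}\sqrt{H(U)}$ such that every function $\phi$ of $U$ with $|\phi|\le1$ satisfies
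\begin{equation}
\E\Var(\phi\mid\Lambda)\le\frac2{32m}\sum_{l=1}^{32m}\E\Var(\phi\mid\Lambda,Z_{a_l})+\xi .
\end{equation}
\end{lemma}
\begin{proof}
Let $P_l$ be the Markov operator that draws $Z_{a_l}$ given $(\Lambda,U)$ and then redraws $U$ given $(\Lambda,Z_{a_l})$. It is a positive semidefinite contraction on $L^2(\Lambda,U)$, and so is the average $\bar P$ of the $P_l$. Put $\psi=\phi-\E[\phi\mid\Lambda]$. Since $x\le\frac12+(2x)^m$ on $[0,1]$,
\begin{equation}\label{eq:spec}
\frac1{32m}\sum_l\E\Var(\phi\mid\Lambda,Z_{a_l})=\|\psi\|^2-\langle\psi,\bar P\psi\rangle\ge\tfrac12\|\psi\|^2-2^m\langle\psi,\bar P^m\psi\rangle .
\end{equation}
Run the stationary chain $U^0,\dots,U^m$ with operators $P_{l_1},\dots,P_{l_m}$, where the $l_k$ are independent and uniform. For fixed indices, let $I_k=I(U^0;U^k\mid\Lambda)$. Data processing gives $I_k\le I_{k-1}$. If $l_k$ has not occurred before, then $a_{l_k}$ is a fresh copy of $a$. In that case \eqref{eq:sdpi}, with $F=U^0$ and $U=U^{k-1}$, bounds the conditional mean of $I_k$ by $I_{k-1}/32$. A repeat has conditional probability at most $1/32$. Hence $\E I_m\le16^{-m}H(U)$.

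Since $|\psi|\le2$ and $\E[\psi\mid\Lambda]=0$, Pinsker's inequality gives $\langle\psi,\bar P^m\psi\rangle\le4\E_{l_1,\dots,l_m}\sqrt{2I_m}$. This bound does not depend on $\phi$. Take $\xi$ to be $2^{m+1}$ times it, and use \eqref{eq:spec}.
\end{proof}

Feedback makes the gradients dependent given the history $\sH_t=(B^{\le t},y^{\le t})$. The next lemma restores approximate independence by revealing the gradients of a random set $\cD$. Fix $t$, a character $\chi$ of $\G$ and a value of $(\sH_{t-1},B_t)$. Under the resulting conditional law, define for disjoint $\cA$ and $\cD$
\begin{equation}
\mu(\cA,\cD)=\E[\chi(Y_{\cA,t})\mid S_\cA^{t-1},g_\cD],\qquad \beta(\cA,\cD)=\E\big[|\mu(\cA,\cD)|^2\mid g_\cD\big].
\end{equation}

\begin{lemma}\label{lem:pin}
Let $d$ be uniform on $[0,1/2]$. Given $d$, independently place each device $i$ in $\cD$, $\cA$ or $\cA'$ with probabilities $d$, $\theta_i$ and $\theta_i'$, and otherwise in none. Suppose that $\theta_i,\theta_i'\le\theta\le1/4$ do not depend on $d$. Then
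\begin{equation}
\E\big(\beta(\cA\cup\cA',\cD)-\beta(\cA,\cD)\beta(\cA',\cD)\big)_+\le10\sqrt\theta .
\end{equation}
\end{lemma}
\begin{proof}
Give the devices independent uniform labels $u_i\in[0,1]$, and put $\cD_u=\{i:u_i\le u\}$. Realize the sets as $\cD=\cD_d$, $\cA=\{i:u_i>1-\theta_i\}$ and $\cA'=\{i:d<u_i\le d+\theta_i'\}\subseteq\cD_{d+\theta}$.

As the revealed set grows, $\mu(\cA,\cdot)$ is a martingale and $\beta(\cA,\cdot)$ is a nonnegative submartingale. Both are bounded by one. For each, the mean square of an increment is at most the increase in its second moment. Averaging over $d$ shows that replacing $\cD$ by $\cD\cup\cA'$ changes each by at most $\sqrt{2\theta}$ in $L^2$. The same holds with $\cA$ and $\cA'$ exchanged.

Write $\mu=\mu(\cA,\cD)$ and $\mu_+=\mu(\cA,\cD\cup\cA')$, and define $\mu'$ and $\mu'_+$ by exchanging $\cA$ and $\cA'$. Let $\sF=(S_\cA^{t-1},S_{\cA'}^{t-1},g_\cD)$. Consecutive terms of the list
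\begin{equation}
\E[\chi(Y_{\cA\cup\cA',t})\mid\sF]=\E[\mu_+\chi(Y_{\cA',t})\mid\sF],\qquad \mu\,\E[\mu'_+\mid\sF],\qquad \mu\mu',\qquad \mu_+\mu'
\end{equation}
differ by at most $\sqrt{2\theta}$ in $L^2$. By Jensen's inequality, $\beta(\cA\cup\cA',\cD)$ is at most the mean square of the first term given $g_\cD$. This mean square is within $6\sqrt{2\theta}$ in $L^1$ of
\[
\E\big[|\mu_+\mu'|^2\mid g_\cD\big]=\E\big[\beta(\cA,\cD\cup\cA')|\mu'|^2\mid g_\cD\big].
\]
The latter is within $\sqrt{2\theta}$ of $\beta(\cA,\cD)\beta(\cA',\cD)$ in $L^1$. Finally, $7\sqrt2<10$.
\end{proof}

\subsection{The Converse for $b=\infty$}

Draw $d$ uniformly from $[0,1/2]$. Independently place each device in $\cD$ with probability $d$, in $\cV$ with probability $1/4$, and otherwise in neither. All information quantities below are conditioned on $(d,\cD,\cV,g_\cD)$. Let $\omega_t$ consist of these variables and $(\sH_{t-1},B_t)$.

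A \emph{$\pi$-sample} contains each member of $\cV$ independently with probability $\pi$. Put $m=\lceil2\log_2(NK)\rceil$, and let $\Pi$ be the set of powers of two in $[4/N,\alpha/(64m)]$. For $\pi\in\Pi$, let $\cA$ be a $\pi$-sample. Let $\cE$ contain each member of $\cV\setminus\cA$ independently with probability $\pi/(1-\pi)$. Then $\cE$ is a $\pi$-sample and $\cA\cup\cE$ is a $2\pi$-sample.

\emph{1) Side information.} Fix $\pi$ and $\cA$. For $t=0,\dots,T-1$, generate $\Lambda_t$ from $(g_\cA,\Lambda^{<t},\sH_t)$ with fresh randomness. For each value of the conditioning, choose its law to maximize
\begin{equation}\label{eq:ib}
\E_\cE I(\Lambda_t;S^t_{\cA\cup\cE}\mid\Lambda^{<t},\sH_t)-\tfrac1{32}I(\Lambda_t;g_\cA\mid\Lambda^{<t},\sH_t).
\end{equation}
The objective is the mean of a continuous function of the posterior of $g_\cA$. A finite-valued maximizer therefore exists by Carath\'eodory's theorem. Replacing $\Lambda_t$ by $(\Lambda_t,F)$ cannot increase \eqref{eq:ib}. Hence, for each value of $\sH_t$, condition \eqref{eq:sdpi} holds with $U=g_\cA$, $\Lambda=\Lambda^{\le t}$ and $Z_\cE=S^t_{\cA\cup\cE}$.

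To bound the cost of this side information, put
\[
\rho_t=I(g_\cA;S^T_{\cA\cup\cE},\sH_T\mid\Lambda^{<t},\sH_t),\qquad \sigma(\cA)=I(g_\cA;S_\cA^T,\sH_T)\le(K+2T)Q .
\]
The chain rule gives $\rho_t-\rho_{t+1}\ge I(\Lambda_t;S^t_{\cA\cup\cE}\mid\Lambda^{<t},\sH_t)$. Since $g_\cA$ and $g_\cE$ are independent, it also gives $\rho_0\le\sigma(\cA\cup\cE)-\sigma(\cE)$. The maximum of \eqref{eq:ib} is nonnegative, so
\begin{equation}\label{eq:cost}
\E\sum_tI(\Lambda_t;g_\cA\mid\Lambda^{<t},\sH_t)\le32\big(\bar\sigma(2\pi)-\bar\sigma(\pi)\big),
\end{equation}
where $\bar\sigma(\pi)$ is the mean of $\sigma$ over a $\pi$-sample.

\emph{2) Two expansions of $\sigma(\cA)$.} First reveal $M_\cA$, and then $B_t,Y_{\cA,t},y_t$ for each $t$ in turn. This gives
\begin{equation}
\sigma(\cA)\ge KQ\,\mathbf1\{\cA\ne\emptyset\}+\sum_tH(Y_{\cA,t}\mid S_\cA^{t-1},\omega_t).
\end{equation}
Alternatively, reveal $\Lambda_{t-1},B_t,Y_{\cA,t},y_t$ for each $t$, and $M_\cA$ last. The variable $B_t$ contributes nothing, and $y_t$ contributes at most $I(g_\cA;y_t\mid\omega_t)$. Lemma \ref{lem:sub} bounds the contribution of $M_\cA$. Thus
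\begin{equation}
\sigma(\cA)\le\sum_tI(\Lambda_t;g_\cA\mid\Lambda^{<t},\sH_t)+\sum_tH(Y_{\cA,t}\mid\Lambda^{<t},\omega_t)+I(g_\cA;\sH_T)+\tfrac34KQ\,\mathbf1\{\cA\ne\emptyset\}.
\end{equation}
We have $\Pr(\cA\ne\emptyset)\ge1/2$, and $\E I(g_\cA;\sH_T)\le\pi TQ$ by \eqref{eq:super}. Therefore
\begin{equation}\label{eq:scale}
\frac{KQ}8\le32\big(\bar\sigma(2\pi)-\bar\sigma(\pi)\big)+\pi TQ+\sum_t\E\kappa_t(\pi).
\end{equation}
Here $\kappa_t(\pi)$ is $H(Y_{\cA,t}\mid\Lambda^{<t})-H(Y_{\cA,t}\mid S_\cA^{t-1})$, computed at a fixed value of $\omega_t$ and averaged over $\cA$. The next three steps show that $\sum_{\pi\in\Pi}\E\kappa_t(\pi)\le C$ for each $t$.

\emph{3) Reduction to characters.} Given $\omega_t$, let $x_\chi(\pi)$ be the mean of $\beta(\cA,\cD)$ over a $\pi$-sample. Let $v_\chi(\pi)$ be the mean of $\Var(\chi(Y_{\cA,t})\mid\Lambda^{<t})$. Entropy is at least collision entropy. By Parseval's identity and Jensen's inequality, the second entropy in $\kappa_t$ is thus at least $Q-\log\sum_\chi x_\chi$.

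Let $\cX=\{\chi:\sqrt{v_\chi}\le x_\chi\}$, which contains the trivial character. The values $\chi(Y_{\cA,t})$, $\chi\in\cX$, confine $Y_{\cA,t}$ to at most $|\G|/|\cX|$ elements. Rounding the conditional mean guesses $\chi(Y_{\cA,t})$ with error probability at most $Cv_\chi$. By Fano's inequality, the first entropy in $\kappa_t$ is at most $Q-\log|\cX|+C\sum_{\chi\in\cX}\sqrt{v_\chi}$. Since $\log\sum_\chi x_\chi\le\log|\cX|+\sum_{\chi\notin\cX}x_\chi$, we obtain
\begin{equation}\label{eq:char}
\kappa_t(\pi)\le C\sum_\chi\min\Big\{x_\chi(\pi),\sqrt{v_\chi(\pi)}\Big\}.
\end{equation}

\emph{4) Two recursions.} Fix $\chi$ and drop it from the notation. Let $R$ be the power of two in $[2/\alpha,4/\alpha)$. We claim that
\begin{align}
x(2\pi)&\le x(\pi)^2+e(\pi),&&\pi\le1/2,\label{eq:double}\\
v(\pi)&\le2\big(1-x(R\pi)\big)+e(\pi),&&\pi\in\Pi,\label{eq:look}
\end{align}
where $e(\pi)\ge0$ is a function of $\omega_t$ with $\E e(\pi)\le C\sqrt\pi$.

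For \eqref{eq:double}, split a $2\pi$-sample at random into disjoint $\pi$-samples $\cA$ and $\cA'$, and apply Lemma \ref{lem:pin}. The two membership indicators of a device have maximal correlation $\pi/(1-\pi)$. The maximal correlation of independent pairs taken together is the largest of their individual values \cite{wits}. Hence the covariance of $\beta(\cA,\cD)$ and $\beta(\cA',\cD)$ given $\omega_t$ is at most $\pi$, which proves \eqref{eq:double}.

For \eqref{eq:look}, draw $32m$ independent copies $\cE_l$ of $\cE$ given $\cA$. A device lies in their union with probability at most $64m\pi\le\alpha\le\delta_i$. We can therefore generate $B_t$ by silencing this union and then silencing further devices independently. The resulting $B_t$ has the correct law and is independent of $\cA$ and the past. Since $\cE_l$ is silent, $Y_{\cA,t}=Y_{\cA\cup\cE_l,t}$.

Apply Lemma \ref{lem:sample} given $\sH_{t-1}$ with $\phi=\chi(Y_{\cA,t})$. This function depends on $B_t$, which is allowed because the lemma holds for all $\phi$ at once. By symmetry in $l$,
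\begin{equation}
v(\pi)\le2\,\E[1-\beta(\cA\cup\cE_1,\cD)\mid\omega_t]+\E[\xi\mid\omega_t],\qquad \E\xi\le12\cdot2^{-m}\sqrt{NKQ}\le C\pi .
\end{equation}
Given $\omega_t$, the members of $\cV$ lie in $\cA\cup\cE_1$ independently. Their probabilities of doing so depend only on $B_t$ and are at most $\pi+\pi/\alpha\le R\pi$. Enlarge this set to an $R\pi$-sample. Lemma \ref{lem:pin} and $\beta\le1$ then give \eqref{eq:look}.

\emph{5) Summing the recursions.} Put $w=\sqrt{1-x}$. Since $\sqrt{1+x}\ge1+0.4x$ on $[0,1]$, inequality \eqref{eq:double} gives
\begin{equation}
w(2\pi)\ge w(\pi)+0.4\,x(\pi)w(\pi)-\sqrt{e(\pi)} .
\end{equation}
Sum this over the powers of two in $[4/N,1/2]$. Both $\sum x(\pi)w(\pi)$ and $\sum|w(2\pi)-w(\pi)|$ are at most $C(1+\sum\sqrt{e(\pi)})$. This has mean at most $C$, because $\E\sqrt{e(\pi)}\le C\pi^{1/4}$. By \eqref{eq:look} and $\max\{x,w\}\ge1/2$,
\begin{equation}
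\min\big\{x(\pi),\sqrt{v(\pi)}\big\}\le C\Big(x(\pi)w(\pi)+|w(R\pi)-w(\pi)|+\sqrt{e(\pi)}\Big).
\end{equation}
With \eqref{eq:char}, this proves $\sum_{\pi\in\Pi}\E\kappa_t(\pi)\le C$.

\emph{6) Conclusion.} Sum \eqref{eq:scale} over $\Pi$. The terms $\bar\sigma$ telescope, so $|\Pi|K\le C(K+T)$. Since $T\ge K/4$, we get $T=\Omega(K(1+|\Pi|))$. Now $|\Pi|\ge\log_2(N/m)-C$. If $K\ge N$ then $m\le C\log K$, and otherwise $m\le C\sqrt N$. In both cases $1+|\Pi|=\Omega(\log(2+N/\log K))$. \qed

\section{Proof of Theorem \ref{thm:g}}\label{app:g}

\subsection{Achievability}

The scheme of Section \ref{sec:two} uses at most $\lceil D/n\rceil+J_1$ frames of $(J_1+1)/2$ slots. Since $J_1=(1+o(1))L/\lambda$, it has the stated latency.

The stages of a packet lie in successive frames, so a device uses stage $j$ with probability $p\delta^j$. At most two of its signals share a slot. Its expected energy per entry is therefore at most
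\begin{equation}
2\sum_jp\delta^ja_j^2\le2\big(L^{1/2}+L^2\delta^{j_0}+64J_1L^4N\delta^{J_1}\big)=O(L^{1/2}).
\end{equation}
The budget per entry is of order $PL$, so the power constraint holds for large $N$.

Fix the inputs and an entry with true sum $M$. The variable $Z_u$ is a sum of independent terms bounded by one. Its mean is $p\delta^uM$, and its variance is at most $N\delta^u$. For $u<J_1/2$ we have $N\delta^u\ge N^{1/2-o(1)}$. By Bernstein's inequality and the Gaussian tail bound, except with probability $e^{-\Omega(L^2)}$,
\begin{equation}
|Z_u-\delta^u\hat Z_0|\le3L\sqrt{N\delta^u}<q_u/2
\end{equation}
and the noise sample in slot $u$ has magnitude below $L/2$. In that event both layers of a shared slot are decoded exactly.

An entry depends on $O(L)$ such events. Clipping limits the contribution of failures to the MSE to $O(N^2Le^{-\Omega(L^2)})=o(1)$. Two sources of error remain. The first $j_0$ stages add noise of variance $j_0L^{-1/2}=o(1)$. The number of devices that miss every stage is binomial with mean $N\delta^{J_1-j_0+1}\le L^{-4}$, so its second moment is $o(1)$. Hence the MSE is $o(1)$.

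\subsection{Converse}

By Markov's inequality, we can fix the randomness of the scheme so that the MSE is at most $3\Delta$ and $\sum_tE_t\le3NnTP$, where $E_t=\sum_i\E\|x_{i,t}\|^2$. We follow Appendix \ref{app:b} with
\begin{equation}
\eta=\frac1{bL^8},\qquad J=\Big\lfloor\frac1\lambda\log\frac{\eta N}{1+\Delta}\Big\rfloor,\qquad V^t=S_\cR^T+S_\cP^t+(z_0,z_1,\dots,z_T).
\end{equation}
Here $z_0\in\mathbb{R}^D$ is an independent standard Gaussian vector. We have $(\gamma-o(1))L/\lambda\le J\le L/\lambda$. Define $G_t$ and $c_t$ with the differential entropy $h$. Since $W$ is a function of $B$, the gradients and the noise are independent of $(W,B)$.

\emph{1) One slot.} The bounds on $\E\iota$ and $\bar\tau$, inequality \eqref{eq:step} and step (a) of \eqref{eq:thin} are unchanged. In particular, $\bar\tau\le L^{-4}$. Given $(W,B_\cR)$, the signals of the devices in $\cR$ are independent. Hence
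\begin{equation}
h(z_t)\le c_t(\cA)\le h(z_t)+\tfrac n2\log(1+E_t/n).
\end{equation}
In step (b), couple the two laws of $\Xi_t$ and use the same noise for both. On disagreement, the entropy of the coordinate of slot $t$ is at least $h(z_t)$ under either law. Under the unconditional law it is at most $h(z_t)+\frac n2\log(1+NE_t/(n\tau))$, because $\E\|Y_{\cR,t}\|^2\le NE_t$. The loss in (b) thus becomes $h_2(\tau)+\frac{n\tau}2\log(1+NE_t/(n\tau))$, which is jointly concave in $(\tau,E_t)$. By Jensen's inequality, \eqref{eq:up} becomes
\begin{align}
\sum_{j<J}\E[G_0(\cA_j)-G_T(\cA_j)]&\le\frac{nT}2\log(1+3NP)+J\Big(\E\iota+Th_2(\bar\tau)+\frac{nT\bar\tau}2\log\Big(1+\frac{3N^2P}{\bar\tau}\Big)\Big)\nonumber\\
&=(1+o(1))\frac{nTL}2 .\label{eq:gup}
\end{align}

\emph{2) The endpoints.} The value $G_*=G_t(\emptyset)$ does not depend on $t$, and
\[
G_t(\cA)-G_*=I(g_\cA;V^t\mid\sF_t,g_{\cP\setminus\cA}).
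\]
By \eqref{eq:super} and the Gaussian maximum-entropy bound,
\begin{equation}
\E[G_T(\cA_j)-G_*]\le\eta\big(D\log(1+N)+nT\log(1+3NP)\big).
\end{equation}
The sum of these terms over $j<J$ is $o(D+nT)$.

Now consider an observer of $(V^0,W,B_\cR,g_{\cP\setminus\cA})$. It can draw fresh gradients and link states for the devices outside $\cR$ from their law given $(W,B_\cR)$. It adds their signals to $Y_\cR+z$, runs the decoder and subtracts the fresh gradients. This estimates $M_\cR$ with MSE at most $3\Delta$. The first block of $V^0$ then gives $M_\cA$ with MSE at most $3\Delta+1$.

An integer variable that can be estimated with MSE $s$ has conditional entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$. A sum of $k\ge1$ uniform signs has entropy at least $\frac12\log k$. Hence
\begin{equation}
G_0(\cA)-G_*\ge\frac D2\Big(\log\frac{1+|\cA|}{1+\Delta}-C\Big).
\end{equation}
The size $|\cA_j|$ is binomial with mean $\eta N\delta^j$, so $\E[(1+|\cA_j|)^{-1}]\le(\eta N\delta^j)^{-1}$. Jensen's inequality now gives
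\begin{equation}
\sum_{j<J}\E[G_0(\cA_j)-G_*]\ge\frac D2\sum_{j<J}\big(\lambda(J-j)-C\big)\ge(\gamma^2-o(1))\frac{DL^2}{4\lambda}.
\end{equation}
Comparing this with \eqref{eq:gup} yields $nT/D\ge(\gamma^2-o(1))L/(2\lambda)$. \qed

\end{document}
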